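# Reconciling nearly compatible conditional distributions: the optimal trade-off between uniform error and the number of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full conditional distributions that are fitted separately are rarely compatible, and finding the joint distribution that fits them best is an optimization over the entire table. We determine how much accuracy is lost when each cell probability must instead be computed, up to a common normalizing constant, from at most $Q$ evaluations of the conditionals. Consider $J\ge2$ variables with $K\ge2$ states and strictly positive conditionals, and measure the error of a joint distribution by its largest deviation from a specified conditional log odds. For $Q\ge J$, put $\lambda=\log_2(2Q/J)$. We prove that the best worst-case ratio of the achieved error to the smallest possible error is, within absolute constants,
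$$\frac J\lambda+\log_2\Big(2+\min\Big\{J,\frac{J\log_2K}{\lambda}\Big\}\Big).$$
An explicit deterministic rule attains this order, and no randomized adaptive rule improves on it. In the same sense, averaging the overlapping interactions loses a factor of order $J$, a nonlinear pooling of those interactions loses at most order $\log J$, and the random-scan pseudo-Gibbs sampler can lose a factor exponential in $J$.

*Keywords:* Besag ratio; Canonical interaction; Conditional specification; Near compatibility; Pseudo-Gibbs sampler; Query complexity

## 1. Introduction

It is often easier to model each variable given all the others than to model the variables together. Dependency networks [4] are built this way, and masked language models supply such conditionals for hundreds of variables with many thousands of states [5]. Even when every conditional is accurate, the collection seldom comes from a joint distribution. One then wants a joint whose conditionals are almost as close to the given ones as possible, and whose probabilities can be computed without visiting the whole table.

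Existing methods meet one requirement or the other. Optimizing over the probabilities [2] gives the best fit but has one unknown per cell. A product of conditional odds along a path from a reference cell [3] is cheap, but depends on the path when the conditionals conflict. Ip and Wang [1] proposed averaging the conflicting canonical interactions. In a $3\times4$ example their geometric mean did better than the pseudo-Gibbs sampler, and they suggested further study of this direction. Later work has justified the stationary law of that sampler under averaged criteria [6,7], studied Kullback–Leibler fitting of pairwise models to finitely many black-box answers [8], and shown that exact compatibility of succinctly encoded conditionals is hard to decide [9]. Three questions remain: (1) how far from the best fit can interaction averaging be; (2) is there a better way to pool the interactions; and (3) what accuracy is possible for a given amount of work, by any method?

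We answer these for strictly positive full conditionals, with error measured uniformly on the log-odds scale. A uniform bound holds whichever configurations are later of interest. The following example shows what is at stake.

**Example 1.** Let $Z_1,\dots,Z_J$ take values in $\{0,1\}$, with reference level $0$. Suppose the log odds of $Z_1=1$ given the rest is $\eta\sum_{j>1}z_j$, where $\eta>0$, and that all other conditionals are uniform. The joint proportional to
$$\exp\Big\{\eta\big(z_1-\tfrac12\big)\sum_{j>1}z_j\Big\}$$
reproduces the first conditional and misses every other log odds by $\eta/2$. The geometric mean instead sets each interaction between $Z_1$ and $Z_j$ to $\eta/2$, and so misses the first log odds by as much as $(J-1)\eta/2$. For $J=101$ and $\eta=0.1$, the first joint gets every odds right within a factor $1.06$. The geometric mean can be wrong by a factor $148$.

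Our main result compares the error of a rule using $Q\ge J$ evaluations per cell with the error of the best joint. With $\lambda=\log_2(2Q/J)$ and $\kappa=\log_2K$, the optimal worst-case ratio has the order of
$$\Psi=\frac J\lambda+\log_2\big(2+\min\{J,\;J\kappa/\lambda\}\big).\tag{1}$$
This holds for all $J,K\ge2$, with absolute constants. The two terms come from different obstructions. The first is present already for binary variables. The second says that, when there are enough states, even exponentially many evaluations leave a factor $\log J$. We know of no earlier bound of either kind for this problem.

Several ideas come from other fields. Our error is the maximum pairwise difference used for near-potential games [10], and our model of computation is that of local reconstruction [11,12]. The min–max step in Lemma 2 adapts the shifted inverse mechanism of differential privacy [13], in its black-box forms [14,15]. Those methods stabilize a function whose values can be observed. Here only inconsistent differences are observed, so the correction itself has to be stabilized, at every scale. The second lower bound is modelled on arguments for clock synchronization [16].

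Section 2 constructs the rule. Section 3 proves that its order is optimal, with one proof deferred to the Appendix. Section 4 compares it with the geometric mean and the pseudo-Gibbs sampler.

## 2. Pooling conditional odds across scales

Let $V=\{1,\dots,J\}$. A *cell* is a point of $\{1,\dots,K\}^V$, and $d$ denotes Hamming distance. Cells at distance one are *adjacent*. A *line* consists of the $K$ cells obtained by fixing all coordinates but one. A *conditional system* $q$ assigns a strictly positive probability vector $q_i(\cdot\mid x_{-i})$ to every line. For cells $x,x'$ that differ only in coordinate $i$, put
$$\omega(x,x')=\log q_i(x'_i\mid x_{-i})-\log q_i(x_i\mid x_{-i}).$$
A real function $h$ on the cells represents the joint distribution proportional to $e^h$. Its error, and the smallest possible error, are
$$\operatorname{err}(q,h)=\max_{d(x,x')=1}|h(x')-h(x)-\omega(x,x')|,\qquad \varepsilon(q)=\min_h\operatorname{err}(q,h).$$
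The minimum is that of a finite linear program. It is zero exactly when $q$ is compatible.

**Definition 1.** A *query* names a line and returns the vector that $q$ assigns to it. A *rule with budget $Q$* receives a cell $x$, makes at most $Q$ queries, and returns a number $h(x)$. The queries may be adaptive. The rule may use a random seed common to all cells, but it keeps no memory between cells. It has *ratio $C$* if, for every $q$,
$$P\{\operatorname{err}(q,h)\le C\,\varepsilon(q)\}\ge2/3.$$
The infimum of these ratios is denoted by $C^*(J,K,Q)$.

The absence of memory makes the joint independent of the order in which its cells are requested. A common preprocessing stage is allowed, provided its queries are counted in $Q$.

A *walk* is a sequence of successively adjacent cells. For a walk $\gamma$, let $\omega(\gamma)$ be the sum of $\omega$ over its steps. This is the logarithm of a Besag ratio. If $\operatorname{err}(q,f)=\varepsilon$ and $\gamma$ goes from $y$ to $x$ in $m$ steps, then
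$$|\omega(\gamma)-f(x)+f(y)|\le m\varepsilon.\tag{2}$$
Write $t(y,x)$ for $\omega(\gamma)$ when $\gamma$ changes the differing coordinates in increasing order. Let $o=(K,\dots,K)$ be the reference cell, and let $x^R$ be $x$ with the coordinates in $R$ reset to $K$.

The error in (2) need not be small for a rule to be accurate. It only has to change little when $x$ moves one step. We therefore track the size of the error and its variation separately.

**Definition 2.** A *bridge of reach $D$ with parameters $(B,L)$* is a number $\Phi(y,x)$, computed from $q$ whenever $d(y,x)\le D$, with the following property. For every $f$, with $\varepsilon=\operatorname{err}(q,f)$, the quantity
$$E(y,x)=\Phi(y,x)-f(x)+f(y)$$
satisfies $|E(y,x)|\le B\varepsilon$, and $|E(y,x)-E(y,x')|\le L\varepsilon$ for adjacent $x,x'$ within distance $D$ of $y$.

Taking $f$ optimal shows that a bridge of reach at least $J$ gives a rule $h(x)=\Phi(o,x)$ of ratio $L+1$.

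**Lemma 1** (*Short bridges*). *Let $D$ be a positive integer.*

*(a) The function $t$ is a bridge of reach $D$ with parameters $(D,2D)$.*

*(b) Let $G_s(y,x)$ be the maximum of $\omega(\gamma)$ over walks from $y$ to $x$ with at most $D+s$ steps. Then $\Phi=D^{-1}\sum_{s=0}^{D-1}G_s$ is a bridge of reach $D$ with parameters $(2D,4)$. Its evaluation uses only lines through cells within distance $2D$ of $x$.*

**Proof.** Part (a) is immediate from (2). For (b), fix $y$ and put $E_s(x)=G_s(y,x)-f(x)+f(y)$. By (2),
$$-D\varepsilon\le E_s(x)\le(D+s)\varepsilon,$$
which gives $B=2D$. Appending one step to an optimal walk gives $E_s(x)\le E_{s+1}(x')+\varepsilon$ for adjacent $x,x'$. Averaging over $0\le s<D$, we obtain
$$E(y,x)\le E(y,x')+\varepsilon+\frac{E_D(x')-E_0(x')}{D}\le E(y,x')+4\varepsilon .$$
Now interchange $x$ and $x'$. The last assertion holds because the walks used have fewer than $2D$ steps. ∎

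The next lemma increases the reach of a bridge at a small cost in $L$. Partition $V$ into $b$ blocks, some of which may be empty, and let $1\le r\le b$. For a set $R$ of blocks, $x^R$ resets all the coordinates in those blocks.

**Lemma 2** (*Extension*). *Let $\Phi'$ be a bridge of reach $D'$ with parameters $(B',L')$, and suppose any $r$ blocks together contain at most $D'$ coordinates. For sets $R$ of exactly $r$ blocks, and $0\le s\le r$, define*
$$v_R(y,x)=t(y,x^R)+\Phi'(x^R,x),\qquad M_s(y,x)=\min_{|S|=s}\ \max_{R\supseteq S}v_R(y,x),$$
*where $S$ ranges over sets of blocks. For any $D$, the average $\Phi=r^{-1}\sum_{s=0}^{r-1}M_s$ is a bridge of reach $D$ with parameters*
$$B=D+D'+B',\qquad L=L'+2B/r.$$

**Proof.** Fix $y$. Let $e_R(x)$ and $W_s(x)$ be obtained from $v_R(y,x)$ and $M_s(y,x)$ by subtracting $f(x)-f(y)$. Then
$$e_R(x)=\{t(y,x^R)-f(x^R)+f(y)\}+E'(x^R,x),$$
where $E'$ is the error of $\Phi'$. Since $d(y,x^R)\le D+D'$, we have $|e_R(x)|\le B\varepsilon$. The same bound follows for every $W_s(x)$ and for $E(y,x)$.

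Suppose $x$ and $x'$ differ only in coordinate $i$. If $R$ contains the block of $i$, then $x^R=(x')^R$. The terms in braces therefore coincide, and
$$e_R(x)\le e_R(x')+L'\varepsilon.$$
For $s<r$, let $S$ attain the minimum in $W_s(x')$. Choose a set $S'\supset S$ of $s+1$ blocks that includes the block of $i$. Then
$$W_{s+1}(x)\le\max_{R\supseteq S'}e_R(x)\le\max_{R\supseteq S'}e_R(x')+L'\varepsilon\le W_s(x')+L'\varepsilon .$$
Averaging over $0\le s<r$ gives
$$E(y,x)\le E(y,x')+L'\varepsilon+\frac{W_0(x)-W_r(x)}r\le E(y,x')+L\varepsilon.$$
The reverse inequality follows by symmetry. ∎

**Example 2.** Take $b=4$ and $r=2$, so that there are six candidates $v_R$. Here $M_0$ is the largest of them, and $M_1$ is the smallest, over the four blocks, of the largest of the three candidates that reset that block. A change in block 1 can alter the long walks behind $v_{\{2,3\}}$, $v_{\{2,4\}}$ and $v_{\{3,4\}}$. It leaves the other three long walks untouched. Up to the variation of the short bridge, the error of $M_1$ at the new cell is thus bounded by that of $M_0$ at the old cell.

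We apply Lemma 2 repeatedly, doubling the reach each time.

**Theorem 1** (*Attainability*). *For $J,K\ge2$ and $Q\ge J$, there is a deterministic, nonadaptive rule with budget $Q$ whose ratio is at most an absolute constant times $\Psi$.*

**Proof.** If $\lambda<24$, use $h(x)=t(o,x)$. This takes at most $J$ queries and has ratio at most $2J+1\le1+48J/\lambda$.

Suppose $\lambda\ge24$ and put $\mu=(\lambda-4)/2$, so that $\mu\ge\max\{10,\lambda/3\}$. Let $n$ be the power of two with $J\le n<2J$, and let $D_j=n/2^j$. Define
$$k_0=\lfloor\log_2\min\{n,\mu\}\rfloor,\qquad k_1=\lceil2\log_2(2+36J\kappa/\lambda)\rceil,\qquad k=\min\{k_0,k_1\}.$$
Then $D_k\ge1$ and $3k\le3\log_2\mu\le\mu$.

*Construction.* Start with a bridge $\Phi_k$ of reach $D_k$. Use Lemma 1(b) if $k_1\le k_0$, and Lemma 1(a) otherwise. In the latter case $D_k\le\max\{1,4J/\mu\}$. In both cases, therefore,
$$B_k\le2D_k,\qquad L_k\le4+8J/\mu.$$

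For $j=k,\dots,1$, let $r_j$ be the largest power of two not exceeding $\min\{D_j,\mu/(3j)\}$. Divide $\{1,\dots,n\}$ into $2^jr_j$ intervals of equal length, and intersect them with $V$ to form blocks. Any $r_j$ blocks contain at most $D_j$ coordinates. Lemma 2 with $r=r_j$ turns $\Phi_j$ into a bridge $\Phi_{j-1}$ of reach $D_{j-1}$. The rule is $h(x)=\Phi_0(o,x)$.

*Accuracy.* Since $B_{j-1}=3D_j+B_j$, induction gives $B_j\le3D_j$. Also $1/r_j\le1/D_j+6j/\mu$. Hence
$$L_{j-1}\le L_j+12D_j/r_j\le L_j+12+72jD_j/\mu.\tag{3}$$
As $\sum_jjD_j\le2n<4J$, the ratio is at most
$$1+L_0\le5+12k+296J/\mu\le5+12k+888J/\lambda.$$
The definition of $k$ shows that this is $O(\Psi)$.

*Budget.* The number of sets $R$ at level $j$ is
$$\binom{2^jr_j}{r_j}\le(e2^j)^{r_j}\le2^{3jr_j}\le2^\mu .$$
The cell $x$ stays fixed throughout the recursion. Each walk at level $j$ starts at a reset cell of level $j-1$, or at $o$ if $j=1$, and ends at a reset cell of level $j$. There are at most $4^\mu$ such walks, each with at most $3D_j$ steps. Together the levels use at most $6J4^\mu$ queries.

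The initial bridge of type (a) adds at most $2^\mu D_k\le2J4^\mu$ queries. For type (b), put $\rho=2D_k\le n$. There are at most $(enK/\rho)^\rho$ cells within distance $\rho$ of $x$. Using $k\le2^{k/2+1}$ and $k=k_1$, the binary logarithm of this number is at most
$$n2^{1-k}(k+1+\kappa)\le12J\kappa k2^{-k}\le24J\kappa2^{-k/2}\le2\lambda/3\le2\mu .$$
So type (b) adds at most $J4^\mu$ queries. The total is at most $8J4^\mu=Q$. ∎

The rule needs no knowledge of $\varepsilon(q)$, and it returns the exact joint when $q$ is compatible.

The construction can be expressed through canonical interactions. Writing $q_i(x)=q_i(x_i\mid x_{-i})$, put
$$\theta^{(i)}_c(x)=\sum_{A\subseteq c}(-1)^{|c\setminus A|}\log q_i(x^{V\setminus A}),\qquad i\in c\subseteq V.$$
These are cumulative sums of the adjacent-category interactions of [1]. Möbius inversion gives, for $i\notin P$,
$$\omega\big(x^{V\setminus P},x^{V\setminus(P\cup\{i\})}\big)=\sum_{i\in c\subseteq P\cup\{i\}}\theta^{(i)}_c(x),\tag{4}$$
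with the convention $\omega(z,z)=0$.

**Corollary 1.** *For every $K$, there is a deterministic rule of ratio at most $3+12\lceil\log_2J\rceil$ in which $h(x)$ is a function of the interactions $\theta_c^{(i)}(x)$ alone.*

**Proof.** In the construction above take $k=\log_2n$ and $r_j=D_j$, and start from Lemma 1(a) with $D=1$. The first inequality in (3) gives $L_0\le2+12k$. Every step of every walk switches a coordinate between $x_i$ and $K$, with all other coordinates at their values in $x$ or $o$. By (4), only the stated interactions are used. ∎

## 3. Limits on the accuracy of any rule

The lower bounds hold even if the rule is told how nearly compatible its input is. Fix $\varepsilon>0$. Call a rule *$C$-accurate* if
$$P\{\operatorname{err}(q,h)\le C\varepsilon\}\ge2/3\quad\text{whenever }\varepsilon(q)\le\varepsilon.$$
A rule of ratio $C$ is $C$-accurate. Necessarily $C\ge1$, since rescaling the log odds of an incompatible system produces one with $\varepsilon(q)=\varepsilon$.

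**Lemma 3** (*Lifting*). *If $2\le K'\le K$, a $C$-accurate rule for $K$ states yields a $C$-accurate rule for $K'$ states with the same budget.*

**Proof.** Let $\chi$ replace each coordinate $x_i$ by $\min\{x_i,K'\}$. Given $q$ on $K'$ states, define $\tilde q_i(x)$ to be proportional to $q_i(\chi x)$ on each line. Composing a best fit with $\chi$ shows that $\varepsilon(\tilde q)\le\varepsilon(q)$. One query to $q$ answers one query to $\tilde q$. Apply the rule to $\tilde q$ and restrict its output to $\{1,\dots,K'\}^V$. ∎

For the first term of (1), we place a large jump in the log odds between two nearby cells and make it hard to find from either one.

**Lemma 4** (*Wall*). *Every $C$-accurate rule with budget $Q\ge J$ satisfies $C\ge J/(1344\lambda)$.*

**Proof.** By Lemma 3 we may assume that the variables are binary. Put $a=\lceil2\lambda\rceil+7$ and $r=2a+1$. Then $9\le a\le10\lambda$, $r\le21\lambda$ and $r\le2^{a/2}$. If $a>J/32$, the claim follows from $C\ge1$. Assume $a\le J/32$.

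Choose a cell $x$ and an $r$-element set $S\subset V$, uniformly and independently. Let $x'$ be $x$ with the coordinates in $S$ flipped. Define

- $\psi(y)=1$ if $y$ differs from $x$ in more than $a$ coordinates of $S$, and $\psi(y)=0$ otherwise;
- $g(y)=\max\{0,\;J/32-\#\{j\notin S:y_j\ne x_j\}\}$.

Let $f=\varepsilon g\psi$. Define $q$ by $\omega(y,y')=f(y')-f(y)$ in the directions belonging to $S$, and $\omega=0$ in all other directions. In those other directions $\psi$ is constant and $g$ changes by at most one. Thus $\varepsilon(q)\le\varepsilon$.

Run the rule at $x$ on the uniform system $q^0$. Its queries depend only on $x$ and the seed, so they are independent of $S$. Consider a query $(i,y_{-i})$, and let $U$ be the set of coordinates $j\ne i$ with $y_j\ne x_j$. The systems $q$ and $q^0$ can differ on this line only if
$$i\in S,\qquad|U\cap S|=a,\qquad|U|<J/32+a\le J/16 .$$
Given $i\in S$, the set $S\setminus\{i\}$ is a uniform $2a$-element subset of $V\setminus\{i\}$. The probability of a difference is therefore at most
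$$\frac rJ\binom{2a}{a}\Big(\frac{J/16}{J-1}\Big)^a\le\frac rJ\,2^{-a}.$$

The same estimate holds for the run at $x'$. Indeed, $x'$ is also independent of $S$, and the three conditions are necessary with $x'$ in place of $x$. Hence the probability that either run meets a line where $q\ne q^0$ is at most
$$2Qr2^{-a}/J=2^\lambda r2^{-a}\le2^{\lambda-a/2}<1/3 .$$

With positive probability, then, the rule has error at most $C\varepsilon$ on both $q$ and $q^0$, and returns the same values at $x$ and $x'$ for both systems. Along a shortest walk from $x$ to $x'$, the specified log odds sum to $0$ under $q^0$ and to $\varepsilon J/32$ under $q$. Both sums must be within $C\varepsilon r$ of $h(x')-h(x)$. This forces $C\ge J/(64r)\ge J/(1344\lambda)$. ∎

Lemma 4 gives nothing once $Q$ is exponential in $J$. With many states, however, conflicts can be hidden at many scales at once, and their effects add.

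**Lemma 5** (*Bisection*). *Let $M'=\min\{J,\kappa,J\kappa/\lambda\}$. Every $C$-accurate rule with budget $Q\ge J$ satisfies*
$$C\ge\tfrac1{64}\log_2M'-2.$$

The proof is given in the Appendix.

**Theorem 2** (*Trade-off*). *There are absolute constants $c_1,c_2>0$ such that, for all $J,K\ge2$ and $Q\ge J$,*
$$c_1\Psi\le C^*(J,K,Q)\le c_2\Psi .$$
*The upper bound is attained by a deterministic, nonadaptive rule. The lower bound holds for every $C$-accurate rule, for each fixed $\varepsilon>0$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, put $M=\min\{J,J\kappa/\lambda\}$. Then $M\le M'\max\{1,J/\lambda\}$, so
$$\log_2(2+M)\le2+\log_2\max\{1,M'\}+J/\lambda .$$
Lemmas 4 and 5, together with $C\ge1$, bound each term of this sum, and hence $\Psi$, by an absolute constant times $C$. ∎

Table 1 lists some special cases.

**Table 1.** Order of the optimal ratio. Constants may depend on the quantities declared fixed.

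| Budget | Number of states | $C^*(J,K,Q)$ |
|---|---|---|
| $Q=aJ$, fixed $a\ge1$ | any | $J$ |
| $Q=J^a$, fixed $a>1$ | any | $J/\log J$ |
| any $Q\ge J$ | fixed | $1+J/\lambda$ |
| $J\le\lambda\le\kappa$ | $K\ge2^J$ | $\log J$ |

Two consequences deserve mention. First, if a rule has ratio $C$ and $J>2^{C/c_1}$, Theorem 2 gives
$$2Q/J\ge(K^J)^{\delta},\qquad\delta=2^{-C/c_1}.$$
A bounded ratio thus requires a fixed power of the size of the table, for every single cell probability. Second, the interactions at $x$ can be obtained from $J2^{J-1}$ queries. The order $\log J$ in Corollary 1 therefore cannot be improved when $K\ge2^J$.

## 4. Discussions and applications

We now place the two methods compared in [1] on the same scale.

### 4.1. The geometric mean and other linear rules

For $J$ variables, taking geometric means of the overlapping odds ratios amounts to
$$h_{\rm GM}(x)=\sum_{c\ne\emptyset}\frac1{|c|}\sum_{i\in c}\theta_c^{(i)}(x).$$
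Call a deterministic rule *linear* if $h$ is a linear function of $\omega$. This covers all fixed weightings of the interactions and all fixed-weight least-squares fits to the log odds. The order of the following lower bound also follows from the work of Khot and Naor [17] on transportation distances. We give a direct argument.

**Proposition 1.** *The function $h_{\rm GM}$ is the average of the logarithms of Besag's ratios from $o$ to $x$ over all $J!$ orders of the variables. Its ratio is at most $J+1$. Every linear rule, whatever its budget, has ratio at least $(J-1)/2$.*

**Proof.** By (4), the log ratio for a given order is $\sum_c\theta_c^{(i(c))}(x)$, where $i(c)$ is the last member of $c$. Each member is last in a fraction $1/|c|$ of the orders. This proves the first assertion.

Let $f$ be a best fit, with error $\varepsilon$, and let $x,x'$ differ in coordinate $i$. Compare the errors accumulated along their walks for one order. The steps before $i$ coincide. The errors at step $i$ differ by at most $\varepsilon$, since both steps lie on one line and start at the same cell. Each later step contributes at most $2\varepsilon$, and on average there are $(J-1)/2$ later steps. So $h_{\rm GM}-f$ changes by at most $J\varepsilon$ between $x$ and $x'$, and the ratio is at most $J+1$.

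For the lower bound we may take binary variables coded $\pm1$, because the lifting in Lemma 3 is linear. Let $\omega^{ij}$ give $X_i=1$ the log odds $x_j$ and make all other conditionals uniform. Let $h^{ij}$ be the output, and let $a_{ij}$ be twice the mean of $x_ix_jh^{ij}(x)$ over the cells. The system $\omega^{ij}+\omega^{ji}$ is compatible, with log joint $x_ix_j/2$ up to a constant. A finite ratio therefore forces $a_{ij}+a_{ji}=1$. Hence some $i$ has $\sum_{j\ne i}a_{ij}\le(J-1)/2$.

For signs $s=(s_j)_{j\ne i}$, consider the system $\sum_js_j\omega^{ij}$. The function $x_i\sum_js_jx_j/2$ fits it with error one. At $x_{-i}=s$, the specified log odds of $X_i=1$ is $J-1$. The fitted log odds at that point, averaged over $s$, is $\sum_ja_{ij}\le(J-1)/2$. For some $s$ the error is thus at least $(J-1)/2$. ∎

The geometric mean therefore has the best order among linear rules. By Corollary 1, the interactions themselves allow a ratio of order $\log J$, and the additional loss is due to combining them linearly.

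### 4.2. The pseudo-Gibbs sampler

The random-scan sampler chooses $i$ uniformly and redraws $X_i$ from $q_i$. Let $p_q$ be its stationary distribution. Evdokimov [18] proved that the binary $J$-cube contains an induced path with at least $c\,2^J$ edges, for an absolute constant $c>0$.

**Proposition 2.** *For binary variables, if the $J$-cube has an induced path with $N$ edges, then the rule $h=\log p_q$ has ratio at least $N/J-1$.*

**Proof.** We may assume $N>J$. Let $\Gamma=(z_0,\dots,z_N)$ be the path, and put $f(x)=-m\,d(x,\Gamma)$. Set $\omega(z_{l-1},z_l)=1$, and let $\omega$ be the difference of $f$ on all other edges. Then $\varepsilon(q)\le1$.

As $m\to\infty$, the transition matrix converges to that of a chain which can reach $\Gamma$ from every cell and never leaves it. Because $\Gamma$ is induced, the limit is a birth-and-death chain on $\Gamma$. Its unique stationary law has successive probability ratios $e$. Every limit point of $p_q$ is stationary for this chain, so
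$$\log p_q(z_N)-\log p_q(z_0)\to N.$$
A shortest walk from $z_0$ to $z_N$ has at most $J$ steps, and by (2) its specified log odds sum to at most $J$. Some step of that walk has error at least $(N-J)/J-o(1)$. ∎

Under the uniform criterion, then, the worst-case advantage of interaction averaging over this sampler is exponential in $J$. This supports the suggestion made in [1]. It does not conflict with [6,7], whose criteria average over the cells.

### 4.3. Conclusion

Theorem 2 determines, up to absolute constants, the worst-case uniform accuracy with which positive full conditionals can be reconciled for any budget $Q\ge J$. The constants have not been optimized, and we make no claim that the rule of Theorem 1 beats the geometric mean on small tables. The rule gives unnormalized probabilities, and it need not preserve every interaction on which the conditionals agree. The lower bounds concern access through queries and the largest error over the cells. The corresponding trade-off for error averaged under an unknown true distribution remains open.

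## Appendix. Proof of the bisection lemma

Put $T=\lfloor\frac14\log_2M'\rfloor$. It suffices to prove $C\ge T/16-3/2$, and we may assume $T\ge2$.

**(I) Parameters.** Let
$$\rho=\lfloor J/2^{T+1}\rfloor,\qquad n=2^{T+1}\rho\le J,\qquad w=\lfloor(K/2)^{1/T}\rfloor .$$
We first check that
$$(T+2)\,Q\,(e2^{T+1}/w)^\rho\le1/6.\tag{5}$$
The definition of $T$ gives $J\ge16^T$, $\kappa\ge16^T$ and $J\kappa\ge16^T\max\{J,\lambda\}$. Consequently $\rho\ge J/2^{T+2}$ and
$$\log_2\frac{w}{e2^{T+1}}\ge\frac\kappa T-T-5\ge\frac\kappa{2T}.$$
The product of these two lower bounds is at least $8^T\max\{J,\lambda\}/(8T)\ge4\max\{J,\lambda\}$. Since $\log_2\{6(T+2)Q\}\le2J+\lambda$, inequality (5) follows.

By Lemma 3 we may assume that there are exactly $2w^T$ states. Write each state as a tag in $\{0,1\}$ followed by $T$ letters from an alphabet of size $w$. Only the first $n$ coordinates will affect the conditionals.

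**(II) A random conditional system.** Choose cells $X$ and $Y$ as follows. In the first $n$ coordinates, all tags of $X$ are $0$, all tags of $Y$ are $1$, and all letters are independent and uniform. In the remaining coordinates both cells have the same fixed state. For $0\le c\le n$, let $Z^c$ agree with $Y$ on the first $c$ coordinates and with $X$ elsewhere.

Independently, let $I_0=(0,n]$, and let $I_{t+1}$ be a uniformly chosen half of $I_t$, for $0\le t<T$. Write $n_t=n/2^t$ for the length of $I_t$. Put $\sigma_t=1$ if the left half is chosen and $\sigma_t=-1$ otherwise.

For a cell $y$, let $\alpha_t(y)$ count the coordinates $i\in I_t$ at which $y_i$ agrees with $X_i$ in the tag and the first $t$ letters. Define $\beta_t(y)$ in the same way using $Y$. Set
$$\phi_t=\min\{\alpha_t,\beta_t\},\qquad u_t=\sigma_t\max\{0,\phi_t-\rho\},\qquad F_t=\sum_{s<t}u_s,$$
where $u_t$ is defined for $t<T$. We have $\phi_{t+1}\le\phi_t$, and each $\phi_t$ varies by at most one on a line. If $I_t=(a,b]$, then
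$$\phi_t(Z^c)=\min\{c-a,\,b-c\}\qquad(a\le c\le b).\tag{6}$$

The *depth* $\tau$ of a line is the largest $t\in\{1,\dots,T\}$ such that $\phi_t>\rho$ somewhere on the line. If there is no such $t$, put $\tau=0$. Define $q^{(t)}$ to be proportional to $\exp(\varepsilon F_{\min\{\tau,t\}})$ on each line, and let $q=q^{(T)}$. These systems have three properties.

1. The system $q^{(t)}$ depends only on $I_t$ and the first $t$ letters in $X$ and $Y$.
2. The systems $q^{(t)}$ and $q$ agree on all lines of depth at most $t$.
3. The function $f=\varepsilon F_T$ satisfies $\operatorname{err}(q,f)\le\varepsilon$.

The first two follow from the definitions and the monotonicity of $\phi_t$. For the third, all $u_s$ with $s>\tau$ vanish on a line of depth $\tau$. On that line $F_T-F_\tau$ is therefore either zero or $u_\tau$, and it varies by at most one.

**(III) The rule does not see the next scale.** Let $H(0)$ and $H(n)$ be the outputs at $Z^0$ and $Z^n$ on the system $q^{(0)}$. For the midpoint $c$ of a dyadic interval $I$ of level $t<T$, let $H(c)$ be the output at $Z^c$ on the system $q^{(t)}$ constructed with $I_t=I$. By property 1, this defines $H$ as a function of the seed, $X$ and $Y$ alone.

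Let $c$ be the midpoint of the random interval $I_t$. Condition on the seed, on $I_T$, on the first $t$ letters in $X$ and $Y$, and on the whole cell $Z^c$. This determines the run that defines $H(c)$.

On $I_{t+1}$, the cell $Z^c$ coincides with just one of $X$ and $Y$. The $(t+1)$th letters of the other, on $I_{t+1}$, are still independent and uniform. A queried line of depth greater than $t$ must match at least $\rho$ of these letters among its fixed coordinates. This has probability at most
$$\binom n\rho w^{-\rho}\le(e2^{T+1}/w)^\rho .$$
If no query has depth greater than $t$, property 2 shows that the output at $Z^c$ on $q$ is also $H(c)$. The same argument, with $t=0$, applies to $Z^0$ and $Z^n$.

There are $T+2$ runs to consider. By (5), property 3 and $C$-accuracy, the following event has probability at least $2/3-1/6=1/2$:

$(*)$ The output $h$ on $q$ has error at most $C\varepsilon$, and $h(Z^c)=H(c)$ at every endpoint $c$ of $I_0,\dots,I_T$.

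Fix a seed and cells $X,Y$ for which $(*)$ holds for at least half of the choices of $I_T$.

**(IV) The errors accumulate.** For a dyadic interval $I=(a,b]$ of level $t\le T$, construct $F_t$ with $I_t=I$ and define
$$\Delta(I)=\frac{H(b)-H(a)-\varepsilon\{F_t(Z^b)-F_t(Z^a)\}}{\varepsilon(b-a)}.$$
By (6), $\phi_t$ vanishes at $Z^a$ and $Z^b$. Hence $f=\varepsilon F_t$ at these cells for every continuation of $I$. On $(*)$, the function $h-f$ changes by at most $(C+1)\varepsilon$ per step. Thus $(*)$ implies
$$|\Delta(I_t)|\le A:=C+1\qquad(0\le t\le T).$$

Now let $I$ have level $t<T$. The function $F_t$ is the same for its two halves. By (6) and the choice of $\sigma_t$, the additional term $u_t$ increases by $n_t/2-\rho$ across whichever half is chosen. Therefore
$$\tfrac12\{\Delta(I^{\rm left})+\Delta(I^{\rm right})\}=\Delta(I)-\delta_t,\qquad\delta_t=1-2\rho/n_t\in[\tfrac12,1].\tag{7}$$

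Call an interval *good* if it and all its ancestors satisfy $|\Delta|\le A$. At least half of the intervals of level $T$ are good, so $I_0$ is good. Follow the random sequence $I_0,I_1,\dots$, and let $\nu$ be the first time $t$ at which $t=T$, or $I_t$ is not good, or neither half of $I_t$ is good. This is a stopping time, and $\nu=T$ whenever $I_T$ is good. Hence $\mathbb E\nu\ge T/2$.

If a good interval has a good half, then (7) bounds $|\Delta|$ on the other half by $3A+2$. Thus $|\Delta(I_\nu)|\le3A+2$. Summing (7) up to time $\nu$ gives
$$-(3A+2)\le\mathbb E\,\Delta(I_\nu)\le\Delta(I_0)-\tfrac12\mathbb E\nu\le A-T/4 .$$
It follows that $A\ge T/16-1/2$, that is, $C\ge T/16-3/2$. ∎
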